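# The Price of Set-Level Labels in Instance-Level Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Set-level pretraining selects an instance encoder by how well it predicts a label attached to a whole set. The guarantee for FACILE (Zhang et al., 2024) is relative to the encoder that is best at this task. We ask how close one can come to the encoder that is best at classifying instances, whose error is $\epsilon$. We assume $K$ equally likely classes, sets of $a$ independent instances, set labels generated from the class counts, and an unrestricted set-input head. For large sets, the answer is the Cover–Hart curve $\psi(\epsilon)=2\epsilon-\frac{K}{K-1}\epsilon^2$. For each $\tau\in(\epsilon,\psi(\epsilon))$ we give one pair of encoders, with errors $\epsilon$ and $\tau$, such that *every* set label and *every* loss in $[0,1]$ prefers the worse encoder, unless the gain over blind guessing is exponentially small in $a$. Class proportions with squared loss guarantee $\psi(\epsilon)$. We then consider the zero-one loss and labels defined by linear threshold tests. In the limit of large sets and then small $\epsilon$, the best possible approximation factor is exactly $3K/(K+1)$, while the most frequent class label has factor exactly $K^2/(2K-2)$. Finally, for all $a\ge2$ and $K\ge3$, every informative set task misranks some pair of encoders.

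## 1 Introduction

It is often cheaper to annotate a collection of images than each image in it. FACILE (Zhang et al., 2024) uses such annotations in two steps. It trains a feature map together with a set-input head to predict the set label, and then fits an instance classifier on the frozen features. In its CIFAR-100 experiments, the sets are random, and their label is the number of distinct superclasses or the most frequent superclass.

The accompanying theorem gives a fast rate when some feature map predicts the set label exactly, under a relative Lipschitz condition and a central condition. Its benchmark is built on $e^*$, the feature map with the smallest *set-level* risk. A user would prefer a comparison with the feature map of smallest *instance-level* error, valid even when no feature map is perfect. More data cannot close a gap between these two benchmarks. One might hope that a better set label or a better loss can.

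As an example, take two classes and two encoders. The first reports a class and is wrong 10% of the time. The second abstains 34% of the time and is otherwise right, so a classifier built on it has error 17%. The second encoder nevertheless estimates the class counts of a set with smaller variance. We show that on large sets this one comparison decides the outcome for all labels and bounded losses at once, apart from tasks with exponentially weak signal.

**Our contribution.** For balanced classes and independent instances, we determine how far the benchmark can be improved. Theorem 2 identifies the Cover–Hart curve as the limit for large sets. Its lower bound follows from a comparison theorem for encoders (Theorem 3), which turns an inequality between two covariance matrices into an inequality between risks for all set tasks, with exponentially small error. Theorem 4 treats every fixed set size $a\ge2$. Theorems 6 and 7 give the exact asymptotic factors for the best threshold label and for the most frequent class label.

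Our examples lie outside the assumptions of the FACILE theorem and do not contradict it. They limit what an extension of it can promise.

## 2 Fine-Grained Error of Features Selected by Coarse-Grained Labels

**Notation.** An instance $X$ has a fine-grained label $Y$, uniform on $[K]$ with $K\ge2$. Let $p=(1/K,\dots,1/K)$, let $\mathbf 1_k$ be the $k$th basis vector, and let $\mathbb V=\{x\in\mathbb R^K:\sum_kx_k=0\}$. A *problem* is a law of $(X,Y)$ together with a finite class $\mathcal E$ of feature maps. Write $\pi_e$ for the posterior vector of $Y$ given $e(X)$. The best classifier on $e$ has error
$$R^{\rm fg}(e)=1-\mathbb E\max_k\pi_{e,k},\qquad\text{and we put}\quad \mathrm{OPT}=\min_{e\in\mathcal E}R^{\rm fg}(e).$$
The explained and unexplained covariances of $e$ are
$$M_e=\operatorname{Cov}(\pi_e),\qquad U_e=\mathbb E[\operatorname{diag}(\pi_e)-\pi_e\pi_e^\top].$$
We regard both as operators on $\mathbb V$, where $M_e+U_e=I/K$.

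### 2.1 The Pretraining Step

An input set $S=\{X_1,\dots,X_a\}$ comes from independent copies $(X_i,Y_i)$ of $(X,Y)$. Its vector of class counts is $N=\sum_i\mathbf 1_{Y_i}$, and $\phi^e(S)$ is the multiset of its features.

**Definition 1** (Set task). A set task of size $a$ consists of a label $W$, whose law given $(X_i,Y_i)_{i\le a}$ depends only on $N$, and a loss $\ell^{\rm cg}$ with values in $[0,1]$. The label and prediction spaces are arbitrary. The coarse-grained risk is
$$R^{\rm cg}(e)=\inf_g\mathbb E\,\ell^{\rm cg}(g\circ\phi^e(S),W),$$
where $g$ ranges over all set-input functions. The *gain* of $e$ is $\Delta(e)=R_0^{\rm cg}-R^{\rm cg}(e)$, where $R_0^{\rm cg}$ is the risk of a constant feature map.

The definition includes both CIFAR-100 labels, with random tie-breaking and with any grouping into superclasses. The first step of FACILE approximately computes
$$e^*\in\arg\min_{e\in\mathcal E}R^{\rm cg}(e).$$
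The second step has error at least $R^{\rm fg}$ of the selected map, however many fine-grained labels it receives.

### 2.2 Theoretical Analysis

Throughout, $\psi(\epsilon)=2\epsilon-\frac K{K-1}\epsilon^2$ for $0\le\epsilon\le1-1/K$.

**Theorem 2.**

(a) *Let $0<\epsilon<1-1/K$ and $\epsilon<\tau<\psi(\epsilon)$. There are constants $b,c,C>0$ and a problem with two finite-valued feature maps and $\mathrm{OPT}=\epsilon$ for which the following holds. Take any $a$ and any set task of size $a$ with $\Delta(e^*)\ge Ce^{-ca}$. Then every $\hat e\in\mathcal E$ with*
$$R^{\rm cg}(\hat e)-R^{\rm cg}(e^*)<c\,\Delta(e^*)^b$$
*has $R^{\rm fg}(\hat e)=\tau$. In particular, $R^{\rm fg}(e^*)=\tau$.*

(b) *Take $W=N/a$ and the loss $\frac12\|v-W\|_2^2$, with predictions $v$ in the simplex. For every $a$, every problem and every $\hat e\in\mathcal E$,*
$$R^{\rm fg}(\hat e)\le\psi(\mathrm{OPT})+2a\,[R^{\rm cg}(\hat e)-R^{\rm cg}(e^*)].$$

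The problem in (a) is fixed before the task, so the label and loss may be designed with full knowledge of it. If $a$ is large and the gain is inverse polynomial in $a$, an inverse polynomial pretraining accuracy already forces the wrong choice. Part (a) follows from a general comparison.

**Theorem 3.** *Let $e,e'$ be finite-valued feature maps with $M_e-M_{e'}$ positive definite on $\mathbb V$. There are constants $b\ge1$ and $c,C>0$ such that, for every $a$ and every set task of size $a$,*
$$R^{\rm cg}(e')-R^{\rm cg}(e)\ge c\,\Delta(e)^b-Ce^{-ca}.\tag{1}$$
*If instead $M_e-M_{e'}$ has a negative eigenvalue, there are binary set labels for which, under the zero-one loss, the left side has a negative limit as $a\to\infty$.*

A normal approximation would give an error that merely tends to zero, which says little about tasks with small gain. We instead simulate $e'$ from $e$ exactly, using a kernel that may have negative entries. Averaging over the order of the instances turns its tensor power into a permanent. Proposition 9 shows that this permanent is positive outside an event of exponentially small probability. The full argument is in Appendix B.

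For $K=2$, the exponential exception is necessary. If $W$ is the parity of $N_1$, the zero-one risk is $\frac12-\frac12(1-2R^{\rm fg}(e))^a$, which orders all feature maps correctly. Up to an affine change, this is the only such risk. Call a task *faithful* if no problem contains maps with $R^{\rm cg}(e)<R^{\rm cg}(e')$ and $R^{\rm fg}(e)>R^{\rm fg}(e')$.

**Theorem 4.** *Let $a\ge2$. If $K\ge3$, a set task is faithful if and only if every feature map has gain zero. If $K=2$, it is faithful if and only if there is $\kappa\ge0$ with $\Delta(e)=\kappa(1-2R^{\rm fg}(e))^a$ for all $e$.*

Thus, for $K\ge3$, the number of distinct classes and the most frequent class each misrank some pair at every set size $a\ge2$. The proof is in Appendix C.

## 3 Study of Concrete Set Labels

### 3.1 Threshold Labels

This section uses the zero-one coarse-grained loss, as the FACILE theorem does. Proofs are in Appendix D.

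**Definition 5** (Threshold label). Fix finitely many affine hyperplanes in $\mathbb V$. Let $w$ be constant on each open cell that they cut out, and take at least two values on these cells. For each $a$, put $W=w((N-ap)/\sqrt a)$, with any tie-breaking on the hyperplanes. Define
$$\Psi_w(\epsilon)=\sup_{\text{problems with }\mathrm{OPT}\le\epsilon}\ \limsup_{a\to\infty}R^{\rm fg}(e_a^*),$$
where $e_a^*$ is a minimizer of $R^{\rm cg}$ at size $a$ with the largest fine-grained error.

### 3.2 Pretrain with the Best Threshold Label

**Theorem 6.** *Every threshold label satisfies*
$$\liminf_{\epsilon\to0}\frac{\Psi_w(\epsilon)}{\epsilon}\ge\frac{3K}{K+1}.$$
*The limit exists and equals $3K/(K+1)$ for the label*
$$W=\mathbb 1\Big\{\sum_{i<j}|N_i-N_j|>\sqrt a\Big\}.$$

So one bit per set attains the optimal factor. Like the unique class number, this bit measures diversity and names no class: it thresholds the Gini coefficient of the class counts.

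### 3.3 Pretrain with the Most Frequent Class

**Theorem 7.** *Let $W$ be the most frequent class.*

(a) $\displaystyle\lim_{\epsilon\to0}\Psi_w(\epsilon)/\epsilon=K^2/(2K-2)$.

(b) *If $K=2$, then $\Psi_w(\epsilon)=\psi(\epsilon)$ for all $0<\epsilon<1/2$.*

(c) *For each $\eta\in(0,1/2)$ and all sufficiently large $K$, $\Psi_w(\eta)\ge1-\eta$.*

This label has the optimal factor among threshold labels exactly when $K\le3$. At $K=20$ its factor is about $10.5$, against $2.86$ for the Gini label. By (c), with enough classes and large enough sets, it can select an encoder of accuracy at most 1% over one of accuracy 99%.

## 4 Related Work

**Weakly supervised learning.** Zhang et al. (2024) extend the fast-rate analysis of Robinson et al. (2020) to sets. Wang et al. (2023) obtain instance-level guarantees from aggregate labels under unambiguity conditions on the aggregation rule. Li et al. (2024) show that matching label proportions through a fixed averaging head can fail in the agnostic setting, and that debiased losses repair it. Here the head is fitted to each encoder, and the lower bound covers all labels and bounded losses together.

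**Ranking feature maps by a surrogate.** Nguyen et al. (2009) and Duchi et al. (2018) characterize when two losses rank quantizers identically. Their setting corresponds to $a=1$, where the zero-one loss is itself faithful. Theorem 4 shows that nothing takes its place when $a\ge2$ and $K\ge3$. The curve $\psi$ comes from the nearest-neighbor analysis of Cover and Hart (1967), and Theorem 2(b) is a direct use of their inequality. Threshold labels resemble the hyperplane voting rules of Mossel et al. (2013). The constant in Theorem 6 comes from a classical bound on the mean difference (Glasser, 1962).

**Comparison of experiments.** Blackwell (1953) relates dominance in all decision problems to simulation by a Markov kernel. Mu et al. (2021) study dominance for repeated observations of one state, whereas each of our instances has its own class. The closest precedent for Theorem 3 is the comparison of noise with erasures by Samorodnitsky (2016) and Polyanskiy and Wu (2017). For $K=2$ and the logarithmic loss, it already gives $R^{\rm cg}(e)\le R^{\rm cg}(e')$ for the pair in Theorem 2(a). Theorem 3 applies to every bounded loss and every $K$, and gives a quantitative gap. Its proof uses the scaling idea of Sinkhorn (1964). It also adapts permanent asymptotics for doubly stochastic matrices (McCullagh, 2014) to signed matrices. The coefficient bound in that proof is a multivariate form of one in Han and Niles-Weed (2024).

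## 5 Conclusion and Discussion

**Summary.** For balanced classes and large independent sets, selection by a bounded set-level loss can guarantee the Cover–Hart curve. It can guarantee nothing smaller unless its signal is exponentially weak. Within threshold labels, the optimal small-error factor is $3K/(K+1)$.

**Limitation and future work.** The constants in Theorem 2(a) are not explicit. For sets of five to ten images, our only lower bound is the qualitative Theorem 4. We also do not treat dependent instances, such as patches from one slide.

The lower bounds concern selection by set-level risk, and other uses of the same data can avoid them. For the most frequent class with uniform tie-breaking, symmetry gives $\mathbb P(W=k\mid Y_1)=(1-\beta)/K+\beta\,\mathbb 1\{Y_1=k\}$, and $\beta>0$ because $\mathbb E\max_kN_k>a/K$. The optimal zero-one risk of predicting $W$ from $e(X_1)$ alone is therefore an increasing affine function of $R^{\rm fg}(e)$. This is the label assignment of the FSP-Patch baseline, which did worse than FACILE in the experiments of Zhang et al. It would be useful to know how many instances the head should see for a given number of labeled sets.

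## Appendix A: Preliminaries

**Risks as multilinear forms.** For a prediction $v$, put
$$B_v(\pi_1,\dots,\pi_a)=\sum_{y\in[K]^a}\mathbb E[\ell^{\rm cg}(v,W)\mid (Y_i)_i=y]\prod_i\pi_{i,y_i}.$$
This is a symmetric multilinear form with coefficients in $[0,1]$. Let $\mathcal B$ be the closure of the set of these forms, which is compact, and let $h=\min_{B\in\mathcal B}B$. The function $h$ is continuous, symmetric and concave in each argument. Given the features, the $Y_i$ are independent, so
$$R^{\rm cg}(e)=\mathbb E\,h(\pi_1,\dots,\pi_a),\qquad R_0^{\rm cg}=h(p,\dots,p),\tag{2}$$
where the $\pi_i$ are independent copies of $\pi_e$.

**Constructing problems.** Any finitely supported law on the simplex with mean $p$ is the law of a posterior: draw $Z$ from it and draw $Y$ from $Z$. Several such features fit in one problem. Draw them independently given $Y$, let $X$ be their tuple, and let $\mathcal E$ consist of the coordinate maps.

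The *noisy map* reports $Y$ with probability $1-\epsilon$, and otherwise a uniformly random wrong class. The *erasing map* reports a blank with probability $\tau K/(K-1)$, and otherwise $Y$. For $\epsilon,\tau\le1-1/K$, their errors are $\epsilon$ and $\tau$. Their matrices $U$ commute with all permutations, so they are scalar on $\mathbb V$. Since $\operatorname{tr}U_e=1-\mathbb E\|\pi_e\|^2$,
$$U_{\rm noisy}=\frac{\psi(\epsilon)}{K-1}I,\qquad U_{\rm erasing}=\frac{\tau}{K-1}I.\tag{3}$$

**Proposition 8** (Cover and Hart, 1967). $R^{\rm fg}(e)\le\operatorname{tr}U_e\le\psi(R^{\rm fg}(e))$.

**Proof.** If $\max_k\pi_k=1-q$, then $(1-q)^2+q^2/(K-1)\le\|\pi\|^2\le1-q$. Take expectations and use the concavity of $\psi$. ∎

## Appendix B: Proof of the Main Theorem

Let $M_e-M_{e'}$ be positive definite. Let $\mu,\nu$ be the laws of $e(X),e'(X)$, with finite supports $\mathcal Z,\mathcal Z'$. Write $\pi(z),\pi'(z')$ for the two posteriors, and define
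$$t(z,z')=1+\langle\pi(z)-p,\ M_e^{-1}(\pi'(z')-p)\rangle.$$
Directly from the definition,
$$\mathbb E_{z\sim\mu}t(z,z')=1,\qquad\mathbb E_{z'\sim\nu}t(z,z')=1,\qquad\mathbb E_{z\sim\mu}[t(z,z')\pi(z)]=\pi'(z').\tag{4}$$
The operator $T:L^2(\nu)\to L^2(\mu)$ with kernel $t$ fixes constants and maps centered functions to centered functions. The vector $M_e^{-1/2}(\pi-p)$ has identity covariance. Hence, for centered $f$,
$$\|Tf\|=\big\|\mathbb E_\nu[fM_e^{-1/2}(\pi'-p)]\big\|\le s\|f\|,\qquad s=\|M_e^{-1/2}M_{e'}M_e^{-1/2}\|^{1/2}<1.$$

For $\mathbf z\in\mathcal Z^a$ and $\mathbf z'\in\mathcal Z'^a$, define the normalized permanent
$$H(\mathbf z,\mathbf z')=\frac1{a!}\sum_{\sigma\in S_a}\prod_{i=1}^at(z_i,z'_{\sigma(i)}).$$
Let $\hat\mu,\hat\nu$ be the empirical distributions of $\mathbf z,\mathbf z'$, and let $d=\max(\|\hat\mu-\mu\|_\infty,\|\hat\nu-\nu\|_\infty)$.

**Proposition 9.** *There are $\delta,A,a_0>0$ such that $H\ge\frac12\exp(-Aad^2)$ whenever $a\ge a_0$ and $d\le\delta$.*

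**Proof.** *Step 1: scaling.* For real functions $u$ on $\mathcal Z$ and $v$ on $\mathcal Z'$, put
$$\Xi(u,v)=\sum_{z,z'}\hat\mu(z)\hat\nu(z')\,t(z,z')\exp(u(z)+v(z'))-\mathbb E_{\hat\mu}u-\mathbb E_{\hat\nu}v.$$
This is unchanged if a constant is added to $u$ and subtracted from $v$. When $(\hat\mu,\hat\nu)=(\mu,\nu)$, the origin is a critical point by (4). On the subspace $\mathbb E_\mu u=0$, the Hessian form there is
$$\|u\|^2+\|v\|^2+2\langle u,Tv\rangle\ge(1-s)(\|u\|^2+\|v\|^2).$$
The implicit function theorem gives a critical point $(u,v)$ in this subspace that depends smoothly on the probability vectors $(\hat\mu,\hat\nu)$ near $(\mu,\nu)$ and vanishes at $(\mu,\nu)$. By the invariance, it is critical in all directions. This says that $\tilde t(z,z')=t(z,z')\exp(u(z)+v(z'))$ has all row and column averages equal to one under $\hat\nu$ and $\hat\mu$.

The critical value is $1-\Lambda$, where $\Lambda=\mathbb E_{\hat\mu}u+\mathbb E_{\hat\nu}v$. At $(\mu,\nu)$, its derivative in $(\hat\mu,\hat\nu)$ equals that of $\Xi(0,0)$. By (4), this derivative vanishes along probability vectors. Thus $|\Lambda|\le Ad^2$ for small $d$. If $\tilde H$ is defined like $H$ with $\tilde t$ in place of $t$, then $H=\exp(-a\Lambda)\tilde H$. It remains to show that $\tilde H\ge1/2$.

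*Step 2: expansion.* Take a singular value decomposition
$$\tilde t(z,z')=1+\sum_{l=1}^qs_l\,\alpha_l(z)\beta_l(z'),\qquad q=\min(|\mathcal Z|,|\mathcal Z'|)-1.$$
The $\alpha_l$ are real, centered and orthonormal under $\hat\mu$, and the $\beta_l$ are so under $\hat\nu$. For small $\delta$, continuity gives $0\le s_l\le\bar s:=(1+s)/2$. All masses of $\hat\mu$ and $\hat\nu$ are then bounded below, so the $\alpha_l$ and $\beta_l$ are uniformly bounded.

For $\zeta\in\mathbb C^q$, write
$$F(\zeta)=\prod_{i=1}^a\Big(1+a^{-1/2}\sum_l\alpha_l(z_i)\zeta_l\Big)=\sum_\gamma F_\gamma\zeta^\gamma,$$
and define $G$ in the same way from $\beta$ and $\mathbf z'$. Expand the product in $\tilde H$, and group terms by the number $\gamma_l$ of factors that use index $l$. With $j=|\gamma|$, there are $a!/((a-j)!\,\gamma!)$ such assignments of indices, and a random permutation maps each one to a uniformly random one. Hence
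$$\tilde H=\sum_{|\gamma|\le a}\Big(\prod_ls_l^{\gamma_l}\Big)F_\gamma G_\gamma\,\gamma!\,\frac{a^j(a-j)!}{a!}.\tag{5}$$

*Step 3: high degrees.* The AM–GM inequality, with centering and orthonormality, gives $|F(\zeta)|^2\le(1+\|\zeta\|^2/a)^a$. Cauchy's estimate on the torus $|\zeta_l|^2=a\gamma_l/(a-j)$ yields
$$|F_\gamma|^2\le\frac{a^{a-j}}{(a-j)^{a-j}}\prod_l\gamma_l^{-\gamma_l},$$
with $0^0=1$. For $j=a$, use $|\zeta_l|^2=R\gamma_l$ and let $R\to\infty$. The same bound holds for $G$.

The sequence $\theta(i)=i!\exp(i)/i^i$ is increasing and at most $3\sqrt{i+1}$. So the term of (5) indexed by $\gamma$ has absolute value at most
$$\bar s^{\,j}\,\frac{\theta(a-j)}{\theta(a)}\prod_l\theta(\gamma_l)\le\prod_l3\bar s^{\,\gamma_l}\sqrt{\gamma_l+1}.$$
This bound is summable and does not depend on $a$. Fix $j_0$ so that the terms with $|\gamma|>j_0$ total at most $1/4$ in absolute value.

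*Step 4: low degrees.* On the unit polydisc, $\log F(\zeta)=-\frac12\sum_l\zeta_l^2+O(a^{-1/2})$, uniformly over $d\le\delta$. The same holds for $G$. For $|\gamma|\le j_0$, the coefficients $F_\gamma$ and $G_\gamma$ therefore converge uniformly to the same real number. Also $a^j(a-j)!/a!\to1$. Each of these finitely many terms of (5) is thus at least $-o(1)$, and the term $\gamma=0$ equals one. For large $a$ their sum is at least $3/4$, so $\tilde H\ge1/2$. ∎

**Proof of Theorem 3.** Let $Q=\mu^a\otimes\nu^a$, and write $\pi(\mathbf z)=(\pi(z_1),\dots,\pi(z_a))$. For each $\mathbf z'$, choose $B_{\mathbf z'}\in\mathcal B$ attaining $h(\pi'(\mathbf z'))$. By (4), multilinearity and the symmetry of $B_{\mathbf z'}$,
$$\mathbb E_{\mathbf z\sim\mu^a}[H(\mathbf z,\mathbf z')B_{\mathbf z'}(\pi(\mathbf z))]=h(\pi'(\mathbf z')).$$
Also $\mathbb E_{\mathbf z'\sim\nu^a}H=1$ for every $\mathbf z$. With (2), this gives the exact identity
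$$R^{\rm cg}(e')-R^{\rm cg}(e)=\mathbb E_Q[HD],\qquad D=B_{\mathbf z'}(\pi(\mathbf z))-h(\pi(\mathbf z))\in[0,1].$$
Moreover, $\mathbb E_QD=\mathbb E_QB_{\mathbf z'}(p,\dots,p)-R^{\rm cg}(e)\ge\Delta(e)$. Writing $H_-=\max(-H,0)$, we obtain for every $\kappa\ge0$
$$R^{\rm cg}(e')-R^{\rm cg}(e)\ge\kappa\,[\Delta(e)-Q(H<\kappa)]-\mathbb E_QH_-.\tag{6}$$

The function $H$ is the kernel of $T^{\otimes a}$ composed with the projection onto symmetric functions. That operator has norm at most one and rank at most $(a+1)^{|\mathcal Z'|}$. Its squared Hilbert–Schmidt norm $\mathbb E_QH^2$ is therefore at most $(a+1)^{|\mathcal Z'|}$. Hoeffding's inequality gives $Q(d>x)\le C_1\exp(-2ax^2)$, with $C_1=2(|\mathcal Z|+|\mathcal Z'|)$. For $a\ge a_0$, Proposition 9 and Cauchy–Schwarz now give
$$\mathbb E_QH_-\le\sqrt{C_1}\,(a+1)^{|\mathcal Z'|/2}\exp(-a\delta^2).$$

If $\Delta(e)=0$, take $\kappa=0$ in (6). Otherwise choose $x>0$ with $C_1\exp(-2ax^2)=\Delta(e)/2$, and take
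$$\kappa=\tfrac12\exp(-Aax^2)=\tfrac12\big(\Delta(e)/(2C_1)\big)^{A/2}.$$
By Proposition 9, $H<\kappa$ requires $d>x$ or $d>\delta$. Thus $Q(H<\kappa)\le\Delta(e)/2+C_1\exp(-2a\delta^2)$. Substitution in (6) proves (1) with $b=1+A/2$. Enlarging $C$ covers $a<a_0$.

For the converse, take a unit vector $u\in\mathbb V$ with $u^\top M_eu<u^\top M_{e'}u$, and apply formula (7) below. ∎

**Proof of Theorem 2.** (a) Let $e$ be the erasing map with error $\tau$, and $e'$ the noisy map with error $\epsilon$. By (3), $M_e-M_{e'}$ is positive definite, so (1) holds. In particular, $\Delta(e)\ge\Delta(e^*)-Ce^{-ca}$. Suppose that $\Delta(e^*)\ge C'e^{-ca/b}$, with $C'$ a sufficiently large constant. Then $\Delta(e)\ge\Delta(e^*)/2$, and (1) gives
$$R^{\rm cg}(e')-R^{\rm cg}(e)\ge c\,2^{-b-1}\Delta(e^*)^b>0.$$
Hence $e^*=e$, and the claim follows after renaming the constants.

(b) The optimal head is the average of the posteriors, so $R^{\rm cg}(e)=\operatorname{tr}U_e/(2a)$. Proposition 8 gives $R^{\rm fg}(\hat e)\le2aR^{\rm cg}(\hat e)$. Applied to a map attaining $\mathrm{OPT}$, it also gives $2aR^{\rm cg}(e^*)\le\psi(\mathrm{OPT})$. Combining the two proves the bound. ∎

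## Appendix C: Faithful Set Tasks

**Proof of Theorem 4.** The listed risks are clearly faithful. Conversely, suppose the task is faithful. Let $D_k$ be the closed part of the simplex on which coordinate $k$ is largest.

*Step 1: in each argument, $h$ is affine on each $D_k$.* Otherwise, by concavity and continuity, there are $\alpha,\beta\in D_k$ and $\pi_2,\dots,\pi_a$ with
$$h(\tfrac{\alpha+\beta}2,\pi_2,\dots,\pi_a)>\tfrac12h(\alpha,\pi_2,\dots,\pi_a)+\tfrac12h(\beta,\pi_2,\dots,\pi_a).$$
Form a posterior law with small positive masses at $(\alpha+\beta)/2,\pi_2,\dots,\pi_a$. Put the remaining mass on the vertices so that the mean is $p$. Form a second law by splitting the atom at $(\alpha+\beta)/2$ equally between $\alpha$ and $\beta$.

The two laws have the same fine-grained error, which is below $1-1/K$. In (2), replace the first law by the second one argument at a time. The first replacement strictly lowers the risk, and the others cannot raise it. Now mix a small mass at $p$ into the second law. Its fine-grained error strictly increases, while its coarse-grained risk stays below that of the first law. This contradicts faithfulness.

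*Step 2: each piece of $h$ is a symmetric form.* For $y\in[K]^a$, let $B^y\in\mathcal B$ attain $h$ at a relative interior point of $D_{y_1}\times\dots\times D_{y_a}$. On this product, $B^y-h$ is nonnegative and affine in each argument. A nonnegative affine function with a zero in the relative interior vanishes. Applying this to each argument in turn shows that $B^y=h$ on the whole product.

*Step 3: adjacent pieces.* Let $y,y'$ differ in one position, where they have values $i$ and $j$. Put $\lambda_{ij}(x)=x_i-x_j$. The set $D_i\cap D_j$ spans $\ker\lambda_{ij}$, and each $D_k$ spans $\mathbb R^K$. So $B^y-B^{y'}$ vanishes whenever the argument in that position lies in $\ker\lambda_{ij}$. By symmetry, it vanishes whenever any argument does. Therefore $B^y-B^{y'}=c\,\lambda_{ij}^{\otimes a}$ for a scalar $c$.

If $K\ge3$, cycle that position through three classes $i,j,k$. This gives
$$c\,\lambda_{ij}^{\otimes a}+c'\lambda_{jk}^{\otimes a}+c''\lambda_{ki}^{\otimes a}=0.$$
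Since $a\ge2$, evaluation at $(\mathbf 1_i,\mathbf 1_j,\dots,\mathbf 1_j)$ gives $c=0$. So all $B^y$ coincide and $h$ is multilinear. By (2), every gain is zero.

If $K=2$, all $B^y$ differ by multiples of $\chi=\lambda_{12}^{\otimes a}$. Hence $h=\min_yB^y=B-\kappa|\chi|$ for a multilinear form $B$ and some $\kappa\ge0$. Now use (2) and $\mathbb E|\lambda_{12}(\pi_e)|=1-2R^{\rm fg}(e)$. ∎

## Appendix D: Approximation Factors of Threshold Labels

Fix a threshold label $w$. For $0\preceq U\preceq I/K$, let $G_1\sim\mathcal N(0,I/K-U)$ and $G_2\sim\mathcal N(0,U)$ be independent vectors in $\mathbb V$. Put
$$r(U)=1-\mathbb E\max_v\mathbb P\big(w(G_1+G_2)=v\mid G_1\big).$$
Revealing an independent Gaussian summand of $G_2$ cannot increase the Bayes risk. So $r(tU)\le r(U)$ for $0\le t\le1$.

**Proposition 10.** *For each feature map, $R^{\rm cg}(e)\to r(U_e)$ as $a\to\infty$.*

**Proof.** Write $(N-ap)/\sqrt a=\xi_1+\xi_2$, where
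$$\xi_1=a^{-1/2}\sum_i(\pi_i-p),\qquad\xi_2=a^{-1/2}\sum_i(\mathbf 1_{Y_i}-\pi_i).$$
The sum has a nondegenerate Gaussian limit, so ties have vanishing probability. The vector $\xi_1$ converges in law to $G_1$. By the strong law and Lindeberg's theorem, the law of $\xi_2$ given the features converges weakly to $\mathcal N(0,U_e)$ almost surely.

The bounded map $(x,\lambda)\mapsto\max_v\lambda\{y:w(x+y)=v\}$ is continuous wherever the translate of the law $\lambda$ by $x$ gives the hyperplanes mass zero. This holds almost surely at $(G_1,\mathcal N(0,U_e))$, because $G_1+G_2$ is nondegenerate. The continuous mapping theorem finishes the proof. ∎

Two standard normal variables with correlation $\varrho$ have different signs with probability $\arccos(\varrho)/\pi$ (Sheppard's formula). So for $w(x)=\operatorname{sign}\langle u,x\rangle$ with $\|u\|=1$,
$$R^{\rm cg}(e)\longrightarrow\frac1\pi\arccos\sqrt{K\,u^\top M_eu}.\tag{7}$$

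A *boundary facet* is a relatively open face $F$ of the arrangement, of codimension one, across which $w$ changes. Let $u_F\in\mathbb V$ be a unit normal. Let $\omega_F>0$ be $\sqrt{2/\pi}$ times the integral over $F$ of the $\mathcal N(0,I/K)$ density. For $K=2$, $F$ is a point and the integral is evaluation there.

**Proposition 11.** *Uniformly as $\operatorname{tr}U\to0$,*
$$r(U)=J(U)+o(\sqrt{\operatorname{tr}U}),\qquad J(U)=\sum_F\omega_F\sqrt{u_F^\top Uu_F}.$$

**Proof.** Put $s^2=\operatorname{tr}U$ and $\sigma_F^2=u_F^\top Uu_F\le s^2$. Minkowski's inequality gives $\mathbb E\|G_2\|^8\le105s^8$, so $\mathbb P(\|G_2\|>s^{3/4})=O(s^2)$. As $s\to0$, the density of $G_1$ converges locally uniformly to that of $\mathcal N(0,I/K)$ and is bounded by a constant multiple of it.

Consider the ball of radius $s^{3/4}$ around $G_1$. It meets two hyperplanes with probability $O(s^{3/2})$. Outside that event, it meets at most one boundary facet. If it meets none, the conditional Bayes risk is $O(s^2)$. If it meets $F$, then $G_1=x+tu_F$ with $x\in F$ and $|t|\le s^{3/4}$. In this case the conditional Bayes risk is $\bar\Phi(|t|/\sigma_F)+O(s^2)$, where $\bar\Phi$ is the normal tail. The first term is zero if $\sigma_F=0$.

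Integrate over $x$ and $t$, substituting $t=\sigma_Fv$. We have $s^{3/4}/\sigma_F\to\infty$ and $\int_{\mathbb R}\bar\Phi(|v|)\,dv=\sqrt{2/\pi}$. By dominated convergence, $F$ contributes $\omega_F\sigma_F+o(s)$. ∎

Define
$$\omega=\sum_F\omega_F,\qquad\Gamma(u)=\binom K2^{-1}\sum_{i<j}|u_i-u_j|,\qquad\bar\Gamma=\frac1\omega\sum_F\omega_F\Gamma(u_F),\qquad\rho=\frac4{(K-1)\bar\Gamma^2}.$$

**Proposition 12.** *We have $\liminf_{\epsilon\to0}\Psi_w(\epsilon)/\epsilon\ge\rho$. If the family of boundary facets is invariant under permutations of the classes, then $\Psi_w(\epsilon)/\epsilon\to\rho$.*

**Proof.** *Lower bound.* By (3), the noisy map with error $\epsilon$ has $J=(1+o(1))\,\omega\sqrt{2\epsilon/(K-1)}$. Let $e_{ij}$ report a blank with probability $K\tau$ when $Y\in\{i,j\}$, and report $Y$ in all other cases. Its error is $\tau$, and
$$U_{e_{ij}}=\tfrac\tau2(\mathbf 1_i-\mathbf 1_j)(\mathbf 1_i-\mathbf 1_j)^\top.$$
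The average of $J(U_{e_{ij}})$ over pairs is $\omega\bar\Gamma\sqrt{\tau/2}$, so some pair has at most this value. Take $\tau=\rho'\epsilon$ with $0<\rho'<\rho$. By Proposition 11, for small $\epsilon$ this map has strictly smaller $r$ than the noisy map. By Proposition 10, it is selected from the two for all large $a$.

*Upper bound.* Invariance gives $\sum_F\omega_Fu_Fu_F^\top=\omega I/(K-1)$. It also gives $\sum_F\omega_F|u_{F,i}-u_{F,j}|=\omega\bar\Gamma$ for every pair $i\ne j$. Let $e'$ have error at most $\epsilon$. Then $\operatorname{tr}U_{e'}\le2\epsilon$ by Proposition 8, and Cauchy–Schwarz gives
$$r(U_{e'})\le\omega\sqrt{2\epsilon/(K-1)}+o(\sqrt\epsilon).\tag{8}$$
For any map $e$, we have $u^\top U_eu=\sum_{i<j}c_{ij}(u_i-u_j)^2$, where the numbers $c_{ij}=\mathbb E[\pi_{e,i}\pi_{e,j}]\ge0$ sum to $\operatorname{tr}U_e/2$. Concavity of the square root gives $J(U_e)\ge\omega\bar\Gamma\sqrt{\operatorname{tr}U_e/2}$.

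Fix $\rho'>\rho$ and suppose that $R^{\rm fg}(e)\ge\rho'\epsilon$. By Proposition 8, there is $t\le1$ with $\operatorname{tr}(tU_e)=\rho'\epsilon$. Then
$$r(U_e)\ge r(tU_e)\ge\omega\bar\Gamma\sqrt{\rho'\epsilon/2}-o(\sqrt\epsilon).$$
This exceeds the right side of (8) once $\epsilon$ is below a bound that depends only on $w$ and $\rho'$. So $e$ is not a minimizer for large $a$. Since $\mathcal E$ is finite, $\Psi_w(\epsilon)\le\rho'\epsilon$. ∎

**Proof of Theorem 6.** For any vector $u$, sorting its coordinates shows that
$$\sum_{i<j}|u_i-u_j|=\max_{\sigma\in S_K}\sum_i(2i-K-1)u_{\sigma(i)}\le\sqrt{K(K^2-1)/3}\,\|u\|.$$
Thus $\bar\Gamma^2\le4(K+1)/(3K(K-1))$, which means $\rho\ge3K/(K+1)$. By the same identity, the Gini label is a threshold label for the $K!$ hyperplanes $\sum_i(2i-K-1)x_{\sigma(i)}=1$. Its boundary facets form a permutation-invariant family, and each normal attains equality above. Proposition 12 gives both claims. ∎

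**Proof of Theorem 7.** (a) Use the hyperplanes $x_i=x_j$. The boundary facets form a permutation-invariant family, with normals $(\mathbf 1_i-\mathbf 1_j)/\sqrt2$. Each normal has $\Gamma=2\sqrt2/K$, so $\rho=K^2/(2K-2)$.

(b) By (7), the limiting risk is $\pi^{-1}\arccos\sqrt{1-2\operatorname{tr}U_e}$, which is strictly increasing in $\operatorname{tr}U_e$. Proposition 8 gives the upper bound. The two maps in (3), with $\tau\uparrow\psi(\epsilon)$, give the lower bound.

(c) Let $e'$ be the noisy map with error $\eta$. By (3), $M_{e'}=\vartheta^2I/K$ with $\vartheta=1-\eta K/(K-1)$. In the large-set limit, the label is
$$\arg\max_k\big(\vartheta g_k+\sqrt{1-\vartheta^2}\,g_k'\big)$$
for independent standard Gaussian vectors $g,g'\in\mathbb R^K$, and the head observes $g$ up to a common shift. Exchanging coordinates of $g'$ shows that the best guess is $k^*=\arg\max_kg_k$. After division by $\sqrt{2\log K}$, the score of $k^*$ tends to $1-\eta$ in probability as $K\to\infty$, while the largest score tends to $1$. Hence $r(U_{e'})\to1$.

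Let $e$ report $Y$ when $Y\le j:=\lceil\eta K/2\rceil$, and a blank otherwise. Its fine-grained accuracy is $(j+1)/K$, which is at most $\eta$ for large $K$. The head that returns the most frequent of the first $j$ classes is right whenever the overall winner is unique and lies among them. So $r(U_e)\le1-j/K\le1-\eta/2$. For large $K$ we get $r(U_e)<r(U_{e'})$, and $e$ is selected from $\{e,e'\}$ for all large $a$. ∎
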